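\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{\mathsf{TV}}}
\newcommand{\N}{\operatorname{\mathsf{N}}}
\newcommand{\ii}[1]{\operatorname{\mathsf{I}}\{#1\}}
\newcommand{\vp}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\hf}{\hat f}
\numberwithin{equation}{section}

\title{Sharp bounds on the failure of monotonicity preservation
for the Nadaraya--Watson estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V_n(K)$ be the supremum of the total variation of the Nadaraya--Watson
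estimator with kernel $K$, over all monotone data sets of size $n$ whose
responses go from $0$ to $1$. By a theorem of Pinelis, $V_n(K)=1$ for all $n$
exactly when $K$ is log concave. We show that
(i)~$V_n(K)\ge n+\frac13+\frac15+\cdots$, with the odd denominators less than
$n$, for every kernel with two heavy tails;
(ii)~equality holds for every $n\ge2$ if, in addition, $K$ is even and
continuous and $-K'$ is log convex on $(0,\infty)$, as for
$K(u)\propto e^{-|u|^p}$ with $0<p<1$; and
(iii)~for a positive, even, unimodal, locally Lipschitz kernel, either this
lower bound holds for all $n\ge2$ or $V_n(K)=O(\ln^3n)$.
We also obtain the best lower bound for kernels with one heavy tail, which is
$2n/e+O(1)$, and the exact order of $V_n(K)$ for a class of kernels with
exponential tails.
\end{abstract}

\section{Introduction and summary}\label{intro}

Consider data $(x_1,y_1),\dots,(x_n,y_n)$ in $\R^2$, where $n\ge2$ and
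$x_1\le\cdots\le x_n$. By a kernel we mean a probability density
$K\colon\R\to[0,\infty)$. The \emph{Nadaraya--Watson (NW) estimator}
\cite{nadaraya,watson} is the function
\begin{equation}\label{eq:NW}
 \hf(x):=\frac{\sum_{i=1}^n y_i\,K(x-x_i)}{\sum_{i=1}^n K(x-x_i)},
\end{equation}
whose domain is the set where the denominator is positive.

Call the data monotone if $y_1\le\cdots\le y_n$. Pinelis
\cite[Theorem~1]{pinelis} proved that $\hf$ is nondecreasing for all monotone
data of all sizes if and only if $K$ is log concave. The sufficiency goes back
to Mukerjee \cite[Remark~2.1]{mukerjee}. For a kernel that is not log concave,
the proof in \cite{pinelis} produces one decrease of $\hf$, of unspecified size.
This leaves room for an approximate version of the theorem, valid for a much
wider class of kernels. So, we ask:
\begin{itemize}
 \item How much can the NW estimator oscillate for monotone data when the kernel
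 is not log concave?
\end{itemize}

Let $\TV(g)$ denote the total variation of a function $g$, that is, the supremum
of $\sum_j|g(z_{j+1})-g(z_j)|$ over finite increasing sequences $(z_j)$ in the
domain of $g$. Put
\begin{equation*}
 V_n(K):=\sup\big\{\TV(\hf)\colon x_1\le\cdots\le x_n,\ \
 0=y_1\le\cdots\le y_n=1\big\}.
\end{equation*}
This quantity does not depend on the bandwidth: it is the same for $K$ and for
$K(\cdot/h)/h$. For arbitrary responses,
\begin{equation}\label{eq:steps}
 \hf=y_1+\sum_{m=1}^{n-1}(y_{m+1}-y_m)f_m,
\end{equation}
where $f_m$ is the NW estimator for the \emph{step data} $y_i=\ii{i>m}$, and
$\ii\cdot$ is the indicator. Hence $V_n(K)$ is also the best constant in the
inequality
\begin{equation}\label{eq:norm}
 \TV(\hf)\le V_n(K)\sum_{i=1}^{n-1}|y_{i+1}-y_i|
\end{equation}
for all data of size $n$, monotone or not.

For every kernel, $1\le V_2(K)\le V_3(K)\le\cdots$, and the theorem of Pinelis
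is equivalent to the statement that $V_n(K)=1$ for all $n$ if and only if $K$ is
log concave; see Remark~\ref{rem:mono}. The following numbers will play the main
role:
\begin{align*}
 v_n&:=n+\sum_{\substack{3\le k<n\\ k\text{ odd}}}\frac1k
      =n+\tfrac12\ln n+O(1),\\
 \tilde v_n&:=\max_{1\le m<n}\ m\sum_{k=m}^{n-1}\Big(\frac1k+\frac1{k+1}\Big)
      =\frac{2n}e+O(1).
\end{align*}
The last equality holds because the expression under the maximum is
$2m\ln(n/m)+O(1)$, uniformly in $m$.

The right tail of $K$ is called \emph{heavy} if
$\int_0^\infty e^{su}K(u)\,du=\infty$ for all $s>0$, and similarly for the left
tail. Our first result needs no symmetry, unimodality, or continuity. All five
theorems below are proved in Section~\ref{proofs}.

\begin{theorem}\label{th:lower}
Let $K$ be any kernel, and let $n\ge2$.
\begin{enumerate}[(i)]
 \item If both tails of $K$ are heavy, then $V_n(K)\ge v_n$.
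 \item If at least one tail of $K$ is heavy, then $V_n(K)\ge\tilde v_n$.
\end{enumerate}
\end{theorem}

For instance, contaminating the normal kernel with any positive proportion of
the Cauchy density raises $V_n$ from $1$ to at least $n$. Neither bound can be
improved, for any $n$. Here and below, a function is called log convex if it is
positive and its logarithm is convex.

\begin{theorem}\label{th:exact}
Let $K$ be a kernel with a heavy right tail, and let $n\ge2$.
\begin{enumerate}[(i)]
 \item If $K$ is even and continuous, and $-K'$ exists and is log convex on
 $(0,\infty)$, then $V_n(K)=v_n$.
 \item If $K$ vanishes on $(-\infty,0]$ and is log convex on $(0,\infty)$, then
 $V_n(K)=\tilde v_n$.
\end{enumerate}
\end{theorem}

Within each of these two classes, then, the value of $V_n(K)$ does not depend on
the kernel at all. The kernels $K(u)\propto e^{-|u|^p}$ with $p\ge1$ are among
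the examples in \cite{pinelis}. For the whole family we now have
\begin{equation*}
 V_n(K)=\begin{cases}1&\text{if }p\ge1,\\ v_n&\text{if }0<p<1.\end{cases}
\end{equation*}
Part~(i) also covers $K(u)\propto(1+|u|)^{-p}$ with $p>1$. Part~(ii) covers the
one-sided versions of the latter kernels and the Weibull densities with shape
parameter less than $1$.

A kernel that is smooth at the origin cannot satisfy the conditions of
Theorem~\ref{th:exact}(i). To first order, however, only the tails matter. Let
us call a kernel \emph{regular} if it is positive, even, nonincreasing on
$[0,\infty)$, and locally Lipschitz. The letters $c$ and $C$ will denote
positive finite constants that depend only on $K$ and may change from one
occurrence to another. We write $a\asymp b$ for $cb\le a\le Cb$.

\begin{theorem}\label{th:asymp}
Let $K$ be a regular kernel with heavy tails such that $-K'$ exists and is log
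convex on $(u_0,\infty)$ for some $u_0\ge0$. Then, for all $n\ge2$,
\begin{equation*}
 v_n\le V_n(K)\le v_n+C\int_0^\infty\min\big(1,nK(u)\big)\,du.
\end{equation*}
In particular, $V_n(K)/n\to1$ as $n\to\infty$.
\end{theorem}

For the Student kernel with $d>0$ degrees of freedom, the second derivative of
$\ln(-K'(u))$ is asymptotic to $(d+2)/u^2$ as $u\to\infty$. Hence
$V_n(K)=n+O(n^{1/(d+1)})$.

Next, one may ask which orders of growth between $1$ and $n$ are possible. For
regular kernels there is a wide gap, which excludes, for instance, the order
$\sqrt n$.

\begin{theorem}\label{th:gap}
Let $K$ be a regular kernel. If
\begin{equation}\label{eq:cond}
 V_2(K)<\infty\qquad\text{and}\qquad
 \sup_{u\ge0}\frac{K(u+a)}{K(u)}<1\ \text{ for some }a>0,
\end{equation}
then $V_n(K)\le C\ln^3n$ for all $n\ge2$. Otherwise, $V_n(K)\ge v_n$ for all
$n\ge2$.
\end{theorem}

Below the gap, more can be said when $\ln K$ is eventually concave or eventually
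convex.

\begin{theorem}\label{th:light}
Let $K$ be a regular kernel, and let $u_0\ge0$.
\begin{enumerate}[(i)]
 \item If $K$ is log concave on $[u_0,\infty)$, then $\sup_nV_n(K)<\infty$.
 \item Suppose that $K$ is log convex on $[u_0,\infty)$ and that
 $\la:=-\lim_{u\to\infty}u^{-1}\ln K(u)>0$. Let $r(u):=e^{\la u}K(u)$. Then
 \begin{equation}\label{eq:order}
  V_n(K)\le C\,\frac{\ln n}{\int_0^{\ln n}r(u)\,du}
  \qquad\text{for all }n\ge2.
 \end{equation}
 If $\inf_{u\ge0}r(2u)/r(u)>0$, then the reverse inequality holds as well, with
 $c$ in place of $C$. With or without this extra condition,
 $\sup_nV_n(K)<\infty$ if and only if $\lim_{u\to\infty}r(u)>0$.
\end{enumerate}
\end{theorem}

If $\la=0$ in part~(ii), then the tails are heavy and Theorem~\ref{th:lower}
applies. Part~(i) covers all finite mixtures of centered normal densities, which
need not be log concave. For $K(u)\propto(1+|u|)^{-\gamma}e^{-|u|}$ and large
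$n$, part~(ii) gives
\begin{equation*}
 V_n(K)\asymp
 \begin{cases}
 (\ln n)^\gamma&\text{if }0\le\gamma<1,\\
 \ln n/\ln\ln n&\text{if }\gamma=1,\\
 \ln n&\text{if }\gamma>1.
 \end{cases}
\end{equation*}
Thus, exponential decay of the kernel is not enough for \eqref{eq:norm} to hold
with a constant free of $n$.

\section{Discussion}\label{discuss}

\subsection{Related work}

The closest earlier result is \cite[Theorem~1]{pinelis}. We know of no earlier
lower bound on $V_n(K)$ that grows with $n$. For the other two estimators
studied in \cite{pinelis}, the best constant in the analogue of \eqref{eq:norm}
follows at once from the results there. It is $1$ for the Gasser--M\"uller
estimator. It is infinite for the Priestley--Chao estimator, which turns
constant data into nonconstant curves.

The connection between log concavity and monotonicity belongs to the theory of
total positivity \cite{karlin}, where oscillation is measured by the number of
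sign changes. Inequalities like \eqref{eq:norm} with constant $1$ are classical
for Bernstein-type and convolution operators; see e.g.\ \cite{bardaro}.

The source of each single oscillation in Theorem~\ref{th:lower} is also known.
The value $\hf(x)$ is a posterior mean, for the uniform prior on the data points
and an error with density $K$. With suitably heavy-tailed errors, a remote
observation is ignored and the posterior returns to the prior, as shown by Dawid
\cite{dawid} and O'Hagan \cite{ohagan}. So, $\hf$ returns to the mean of the
responses far from the data. Our construction repeats this effect on many
scales, alternately on the left and on the right. The main step toward
Theorem~\ref{th:exact}(i) is Lemma~\ref{lem:depth}, which shows that no other
arrangement of the points gives a larger sum of the depths of the oscillations.

With one heavy tail, the best arrangement consists of about $n/e$ zeros followed
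by widely spaced ones. The constant $1/e$ comes from essentially the same
maximization as in the secretary problem \cite{ferguson}.

\subsection{Smoothing of monotone data}

Monotone data arise, for example, when one isotonizes before smoothing
\cite{mammen,mukerjee} and in the matching settings of
\cite[Section~2.2]{pinelis}. By Theorem~\ref{th:lower}(i), an NW smoothing step
with two heavy tails can produce a curve whose decreases add up to about $n/2$
times the range of the responses.

This is not an effect of extrapolation. If $K(0)>0$, then one can take $u_*=0$
in the proof of Lemma~\ref{lem:far}, and the variation over $[x_1,x_n]$ alone
can be made to exceed $v_n-1-\vp$, for any $\vp>0$.

Like the results of \cite{pinelis}, ours concern the worst case over all
designs. The designs used in our lower bounds are very uneven, and we make no
claim about equispaced or typical random designs.

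\subsection{Inverse distance weighting}

For distinct $x_i$'s and $K(u)=|u|^{-p}$, formula \eqref{eq:NW}, extended to the
$x_i$'s by continuity, defines Shepard's interpolant \cite{shepard}. See
\cite{gal,gordon} for its shape properties and \cite{barzilai} for its
statistical behavior. Although this $K$ is not a density, the best constant in
\eqref{eq:norm} is again $v_n$, for every $p>0$.

Indeed, the proof of the upper bound in Theorem~\ref{th:exact}(i) uses
integrability and heaviness only to show that $-K'$ is nonincreasing and
$K(u+a)/K(u)\to1$. So, it applies to $(\vp+|u|)^{-p}$ for all $p>0$. One can
then let $\vp\downarrow0$, because $\TV$ is lower semicontinuous under pointwise
convergence. As for the lower bound, both conclusions of Lemma~\ref{lem:far} are
evident for Shepard's interpolant, and the proof of Theorem~\ref{th:lower}(i)
uses distinct $x_i$'s.

\subsection{Remaining questions}

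We do not know whether $V_n(K)$ is exactly $v_n$ for the Cauchy kernel. Nor do
we know whether $\ln^3n$ in Theorem~\ref{th:gap} can be replaced by $\ln n$. By
Theorem~\ref{th:light}(ii), it cannot be replaced by $o(\ln n)$.

\section{Proofs}\label{proofs}

By \eqref{eq:steps}, upper bounds on $V_n(K)$ need only be checked for step
data. For such data we write
\begin{equation*}
 f:=f_m=\frac B{A+B},\qquad A(x):=\sum_{i\le m}K(x-x_i),\qquad
 B(x):=\sum_{j>m}K(x-x_j).
\end{equation*}
When $K>0$, let $\N(I)$ be the total decrease of $f$ on an interval $I$, that
is, the supremum of $\sum_j(f(z_j)-f(z_{j+1}))_+$ over finite increasing
sequences in $I$. The variation of $f$ on $[a,b]$ equals
$2\N([a,b])+f(b)-f(a)$. Hence
\begin{equation}\label{eq:TVN}
 \TV(f)\le1+2\N(\R),\qquad\text{and}\qquad
 \TV(f)=2\N(\R)\ \text{ if }\ f(-\infty)=f(\infty).
\end{equation}
By \emph{reflection} we mean replacing each $(x_i,y_i)$ by $(-x_i,1-y_i)$ and
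$K$ by $K(-\,\cdot)$. It turns $\hf$ into $1-\hf(-\,\cdot)$ and changes neither
the total variation nor the total decrease.

\begin{lemma}\label{lem:far}
Let $K$ be any kernel. Let $\hf$ be the NW estimator for a nonempty finite data
set with responses in $[0,1]$ and mean response $\bar y$. Let $Z$ be a finite
subset of the domain of $\hf$, and let $M\in\R$ and $\vp>0$.
\begin{enumerate}[(i)]
 \item There are $t>M$ and $z>M$ such that adding the data point $(t,1)$ changes
 the estimator by less than $\vp$ on $Z$ and makes it greater than $1-\vp$
 at $z$.
 \item If the right tail of $K$ is heavy, then $\hf(z)<\bar y+\vp$ for some
 $z>M$ in the domain of $\hf$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $u_*$ with $K(u_*)>0$. The function
\[
 t\mapsto\sum_{\zeta\in Z}K(\zeta-t)+\sum_iK(t+u_*-x_i)
\]
is integrable, so it takes arbitrarily small values at arbitrarily large $t$.
Take such a $t$ and let $z:=t+u_*$.

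(ii) Let $G(u):=\int_u^\infty K$, which is positive and nonincreasing. For each
$a\ge0$ we have $\limsup_{u\to\infty}G(u+a)/G(u)=1$, since otherwise $G$ would
decay exponentially. (This is a standard property of heavy tails; cf.\
\cite{foss}.) Taking $a=\max_ix_i-\min_ix_i$, we find $X>M$ for which the ratios
of the numbers $G(X-x_i)$ are so close to $1$ that
\[
 \int_X^\infty\sum_i(y_i-\bar y-\vp)K(z-x_i)\,dz
 =\sum_i(y_i-\bar y-\vp)\,G(X-x_i)<0.
\]
The integrand is then negative at some $z>X$, and this $z$ is as required.
\end{proof}

\begin{remark}\label{rem:mono}
Applied to the single data point $(0,0)$ with $Z=\{u_*\}$,
Lemma~\ref{lem:far}(i) gives $V_2(K)\ge1$. Applied to data of size $n$, it gives
$V_{n+1}(K)\ge V_n(K)$. If $\hf$ is nondecreasing for all monotone data, then
clearly $V_n(K)\le1$. Suppose instead that $\hf(x)>\hf(z)$ for some $x<z$ and
some monotone data of size $n$, which we may normalize so that $y_1=0$ and
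$y_n=1$. Adding a remote point at each end, by Lemma~\ref{lem:far}(i) and its
reflection, we get $V_{n+2}(K)\ge1+2(\hf(x)-\hf(z))>1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We build step data together with a finite list of test points, and bound from
below the variation of the estimator along the list. Each new data point or test
point is placed beyond all the earlier ones of its kind, on the left or on the
right. Lemma~\ref{lem:far} is always used with $Z$ equal to the current list.
The value at a test point therefore changes by less than $n\vp$ after that point
is chosen. In the end we let $\vp\downarrow0$, so we omit errors that tend to
$0$ with $\vp$.

Start with $m$ copies of the data point $(0,0)$ and the test point $u_*$. Add a
data point with response $1$ and a test point, by Lemma~\ref{lem:far}(i). The
estimator is now $0$ at the leftmost test point and $1$ at the rightmost one, and
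the variation is $1$.

Suppose that there are $k$ data points, with mean response $\bar y_k$. If the
right tail is heavy, we can make a \emph{right move}. First add a test point on
the right at which the estimator is at most $\bar y_k$, by
Lemma~\ref{lem:far}(ii). Then add a data point with response $1$ and a further
test point at which the estimator is $1$, by Lemma~\ref{lem:far}(i). Each of
these two steps increases the variation by at least $1-\bar y_k$. If the left
tail is heavy, the reflected \emph{left move} adds a data point with response
$0$, and each of its two steps gains at least $\bar y_k$. After either move, the
estimator is again $0$ and $1$ at the two ends of the list.

(i) Let $m=1$. For $k=2,\dots,n-1$, make a left move if $k$ is even and a right
move if $k$ is odd. For even $k$ we have $\bar y_k=1/2$, and the move gains $1$.
For odd $k$ we have $\bar y_k=(k-1)/(2k)$, and the move gains $1+1/k$. When
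$k=n$, make only the first step of each of the two moves, which gains
$(1-\bar y_n)+\bar y_n=1$. The total is $v_n$.

(ii) By reflection, we may assume that the right tail is heavy. Take any
$m\in\{1,\dots,n-1\}$. Make right moves for $k=m+1,\dots,n-1$ and the first step
of a right move for $k=n$. Since $1-\bar y_k=m/k$, the total is
\begin{equation}\label{eq:onesided}
 1+2\sum_{k=m+1}^{n-1}\frac mk+\frac mn
 =m\sum_{k=m}^{n-1}\Big(\frac1k+\frac1{k+1}\Big).
\end{equation}
It remains to maximize over $m$.
\end{proof}

For the upper bounds, attach to each point of the step data the adjacent
interval that leads away from the step. That is, with $x_0:=-\infty$ and
$x_{n+1}:=\infty$, let
\begin{equation*}
 I_i:=\begin{cases}[x_{i-1},x_i]\cap\R&\text{if }i\le m,\\
 [x_i,x_{i+1}]\cap\R&\text{if }i>m,\end{cases}
 \qquad\qquad d_i:=\sup_{x\in I_i}|f(x)-y_i|.
\end{equation*}

\begin{lemma}\label{lem:depth}
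If $K$ is positive, even, and nonincreasing on $[0,\infty)$, then
$2\sum_{i=1}^nd_i\le v_n$.
\end{lemma}

\begin{proof}
\emph{Step 1: one comparison function for both sides.}
Translate the data so that $x_m\le0\le x_{m+1}$. Merge the lists
$x_m,x_{m-1},\dots,x_1$ and $x_{m+1},\dots,x_n$, keeping the order within each,
so that the absolute values $\rho_1\le\cdots\le\rho_n$ are nondecreasing. Let
$\si_j=-1$ if the $j$th point of the merged list has response $0$, and $\si_j=1$
otherwise. Let $\delta_j$ be the value of $2d_i$ for this point. Put
\[
 S_j:=\si_1+\dots+\si_j,\qquad\mu_j:=\frac{S_j}j,\qquad
 U(\rho):=\frac{\sum_j\si_jK(\rho\vee\rho_j)}{\sum_jK(\rho\vee\rho_j)}
 \quad(\rho\ge0),
\]
with $S_0:=0$. The function $2f-1$ is the weighted mean of the $\si_j$'s with
weights $K(x-\si_j\rho_j)$. Since
$|\rho-\rho_j|\le\rho\vee\rho_j\le\rho+\rho_j$, comparing the weights gives
\begin{equation}\label{eq:compare}
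 2f(-\rho)-1\le U(\rho)\le2f(\rho)-1.
\end{equation}

Let $U_j:=U(\rho_j)$. For $\rho\ge\rho_n$ we have $U(\rho)=\mu_n$. For
$\rho\in[\rho_j,\rho_{j+1}]$, the numerator and denominator of $U(\rho)$ are
obtained from those of $U_{j+1}$ by adding $\eta S_j$ and $\eta j$,
respectively, where $\eta=K(\rho)-K(\rho_{j+1})\ge0$. Thus $U$ is monotone on
$[\rho_j,\rho_{j+1}]$, and
\begin{equation}\label{eq:rec}
 U_n=\mu_n,\qquad U_j=\theta_j\mu_j+(1-\theta_j)U_{j+1}\quad(j<n)
\end{equation}
for some $\theta_1,\dots,\theta_{n-1}$ in $[0,1]$.

On the interval attached to the $j$th point, $|x|$ runs from $\rho_j$ to the
absolute value of the next point with the same sign $\si_j$, or to $\infty$ if
there is no such point. So, by \eqref{eq:compare},
$\delta_j\le1-\si_jU_{\pi(j)}$ for some $\pi(j)\in\{j,\dots,n\}$ such that
\begin{equation}\label{eq:pi}
 \si_l\ne\si_j\quad\text{whenever}\quad j<l<\pi(j).
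\end{equation}
It remains to show that $E:=-\sum_j\si_jU_{\pi(j)}\le v_n-n$.

\emph{Step 2: reduction to blocks.}
Keep $\si$ and $\pi$ fixed, and regard $E$ as a function of
$(\theta_1,\dots,\theta_{n-1})\in[0,1]^{n-1}$ through \eqref{eq:rec}. It is
affine in each variable, so we may assume that each $\theta_j$ is $0$ or $1$.
Then there are integers $0=k_0<k_1<\dots<k_q=n$ such that $U_l=\mu_{k_p}$ for
all $l$ in the $p$th block $(k_{p-1},k_p]$.

Let $S^*_p:=\sum_{j\colon\pi(j)\le k_p}\si_j$. By \eqref{eq:pi}, at most one
index $j$ of each sign satisfies $j\le k_p<\pi(j)$. Hence
$|S^*_p-S_{k_p}|\le1$. Also, $S^*_0=0$ and $S^*_q=S_n$. Summation by parts now
yields
\begin{align*}
 E&=-\sum_{p=1}^q(S^*_p-S^*_{p-1})\mu_{k_p}\\
  &=-\sum_{p=1}^q(S_{k_p}-S_{k_{p-1}})\mu_{k_p}
    +\sum_{p=1}^{q-1}(S_{k_p}-S^*_p)(\mu_{k_p}-\mu_{k_{p+1}})
  \le\sum_{p=1}^qE_p,
\end{align*}
where
\[
 E_p:=\ii{p>1}\,|\mu_{k_p}-\mu_{k_{p-1}}|-(S_{k_p}-S_{k_{p-1}})\mu_{k_p}.
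\]

\emph{Step 3: rearrangement within the blocks.}
The $E_p$'s do not change when the signs are permuted within a block. Consider
the block $(a,b]=(k_{p-1},k_p]$. Leaving $\si_1$ in place, arrange the signs of
the block one by one so that
\[
 \si_j(\mu_b-\mu_{j-1})=|\mu_b-\mu_{j-1}|
 \qquad\text{for all }j\in(a,b]\text{ with }j\ge2.
\]
This is possible. Indeed, if $\mu_{j-1}<\mu_b$, then the unused signs of the
block cannot all be $-1$; the case $\mu_{j-1}>\mu_b$ is symmetric; and if
$\mu_{j-1}=\mu_b$, then any sign will do.

For $p>1$, keeping only the term $j=a+1$ in the sum of absolute values, we get
\[
 -\sum_{j=a+1}^b\si_j\mu_{j-1}
 =\sum_{j=a+1}^b|\mu_b-\mu_{j-1}|-(S_b-S_a)\mu_b\ge E_p.
\]
For $p=1$,
\[
 -1-\sum_{j=2}^b\si_j\mu_{j-1}
 =\sum_{j=2}^b|\mu_b-\mu_{j-1}|-(1-\si_1\mu_b)-S_b\mu_b\ge E_1,
\]
because $1-\si_1\mu_b=|\mu_b-\mu_1|$ is the term $j=2$ if $b\ge2$ and is $0$ if
$b=1$. Adding these inequalities, we obtain, for the rearranged signs,
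\[
 E\le-1-\sum_{j=1}^{n-1}\frac{\si_{j+1}S_j}j
 =-1+\sum_{j=1}^{n-1}\frac{1+S_j^2-S_{j+1}^2}{2j}.
\]
Here $S_1^2=1$, and each of $S_2^2,\dots,S_n^2$ has a negative total
coefficient. Since $S_j^2\ge1$ for odd $j$, the right-hand side is at most its
value with $S_j^2=\ii{j\text{ is odd}}$. That value is $v_n-n$.
\end{proof}

\begin{lemma}\label{lem:dip}
Let $K$ be positive and even, and let $\ka:=-K'$ be log convex and nonincreasing
on $(u_0,\infty)$, where $u_0\ge0$. Then
$\N\big((x_i+u_0,\,x_{i+1}-u_0)\big)\le d_i$ for each $i>m$.
\end{lemma}

\begin{proof}
Assume that the interval is nonempty, and let $x$ range over it. Put
$D(x):=\sum_{l\le m}\ka(x-x_l)>0$. For any $\gamma\ge0$,
\[
 \frac{(B-\gamma A)'(x)}{D(x)}
 =\gamma-\sum_{m<j\le i}\frac{\ka(x-x_j)}{D(x)}
 +\sum_{j>i}\frac{\ka(x_j-x)}{D(x)}.
\]
By the log convexity, $\ka(x-x_l)/\ka(x-x_j)$ is nondecreasing in $x$ for
$l\le m<j\le i$. So, the terms of the first sum are nonincreasing. The terms of
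the second sum are nondecreasing, since $\ka$ is nonincreasing. Thus
$(B-\gamma A)'$ can change its sign only from minus to plus, and hence the set
$\{B-\gamma A\le0\}=\{f\le\gamma/(1+\gamma)\}$ is an interval.

The continuous function $f$ is therefore quasi-convex: it is first nonincreasing
and then nondecreasing, where either part may be absent. Its total decrease is
at most $1-\inf f\le d_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
In view of Theorem~\ref{th:lower}, only the upper bounds are needed.

(i) The kernel is positive and decreasing on $[0,\infty)$, with
$K(u)=\int_u^\infty\ka$ for $\ka=-K'$. Being positive, convex, and integrable at
$\infty$, the function $\ka$ is nonincreasing. For $a>0$, the ratio
$\ka(u+a)/\ka(u)$ is nondecreasing in $u$ and at most $1$. Its limit is $1$,
since otherwise $\ka$ and $K$ would decay exponentially. So, $K(u+a)/K(u)\to1$
as $u\to\infty$, whence
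\begin{equation}\label{eq:limits}
 f(-\infty)=f(\infty)=(n-m)/n.
\end{equation}

On $[x_m,x_{m+1}]$, the function $A$ is nonincreasing and $B$ is nondecreasing,
so that $f$ is nondecreasing. By Lemma~\ref{lem:dip} with $u_0=0$, its
reflection, and the continuity of $f$, we have $\N(I_i)\le d_i$ for all $i$. Now
\eqref{eq:TVN}, \eqref{eq:limits}, and Lemma~\ref{lem:depth} give
\[
 \TV(f)=2\N(\R)\le2\sum_id_i\le v_n.
\]

(ii) Here $K$ is nonincreasing on $(0,\infty)$, the domain of $f$ is
$(x_1,\infty)$, and $1-f=1$ on $(x_1,x_{m+1}]$. For $k>m$ and
$x\in(x_k,x_{k+1}]$, the sum $B(x)$ has $k-m$ nonzero terms. Each of them is no
less than each of the $m$ terms of $A(x)$, and its ratio to $A(x)$ is
nonincreasing in $x$, by the log convexity. So, on this interval, $1-f$ is
nondecreasing, with values in $[0,m/k]$.

Take the values of $1-f$ along any finite increasing sequence, and insert a $0$
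before the values coming from each of the intervals $(x_k,x_{k+1}]$ with $k>m$.
This does not decrease the variation, and the resulting variation is at most the
left-hand side of \eqref{eq:onesided}. Hence $\TV(f)\le\tilde v_n$.
\end{proof}

From now on, $K$ is regular. Then $\psi:=-K'/K$ exists almost everywhere, is odd
and locally bounded, and is nonnegative on $(0,\infty)$. Relations involving
derivatives are understood to hold almost everywhere. With
$w_i(x):=K(x-x_i)/(A(x)+B(x))$, we have
\begin{equation}\label{eq:der}
 -f'(x)=\sum_{i\le m<j}w_i(x)\,w_j(x)\,\big(\psi(x-x_j)-\psi(x-x_i)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:asymp}]
The lower bound is Theorem~\ref{th:lower}(i). As in the preceding proof,
$\ka=-K'$ is nonincreasing on $(u_0,\infty)$, we have $\ka(u+1)/\ka(u)\to1$, and
\eqref{eq:limits} holds. Since $K(u)\ge\ka(u+1)$ for $u>u_0$, the function
$\psi$ is bounded. So, $|f'|\le C(1-f)$ by \eqref{eq:der}.

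Translate the data so that $x_m\le0\le x_{m+1}$. If $x\ge x_{m+1}$ lies in none
of the intervals of Lemma~\ref{lem:dip}, then $|x-x_j|\le u_0$ for some $j>m$.
In that case,
\[
 1-f(x)\le\min\Big(1,\frac{A(x)}{B(x)}\Big)
 \le\min\Big(1,\frac{nK(x)}{K(u_0)}\Big).
\]
Therefore
\[
 \N\big([x_{m+1},\infty)\big)
 \le\sum_{i>m}d_i+C\int_0^\infty\min\big(1,nK(x)\big)\,dx.
\]
The reflected bound holds on $(-\infty,x_m]$, and $f$ is nondecreasing on
$[x_m,x_{m+1}]$. The upper bound now follows from \eqref{eq:TVN} and
Lemma~\ref{lem:depth}. Finally, $\int_0^\infty\min(1/n,K)\to0$ by dominated
convergence.
\end{proof}

For the remaining upper bounds, we translate the data so that $x_m=0$. By
\eqref{eq:TVN} and reflection, it is then enough to bound
\begin{equation*}
 \N\big([0,\infty)\big)=\int_0^\infty(-f'(x))_+\,dx.
\end{equation*}
For $x>0$, the terms of \eqref{eq:der} with $x_j\ge x$ are nonpositive and can
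be dropped.

For $t\ge0$ and $x\ge0$, let
\[
 L_t(x):=\ln\frac{K(x)}{K(x+t)}=\int_x^{x+t}\psi(u)\,du\ge0,
\]
so that $L_t'(x)=\psi(x+t)-\psi(x)$.

\begin{lemma}\label{lem:two}
If $K$ is regular and $V_2(K)<\infty$, then for all $t\ge0$ and all integers
$T\ge1$
\[
 \int_0^\infty|L_t'(x)|\,\ii{L_t(x)\le T}\,dx\le CT.
\]
\end{lemma}

\begin{proof}
For the data $(-t,0),(0,1)$, the NW estimator on $[0,\infty)$ is
$1/(1+e^{-L_t})$. Since $e^{-L}/(1+e^{-L})^2\ge1/6$ for $L\in[0,1]$, this gives
\begin{equation}\label{eq:T1}
 \int_0^\infty|L_t'|\,\ii{L_t\le1}\le C_0:=6V_2(K)\qquad\text{for all }t\ge0.
\end{equation}
Now let $t>0$ and $\tau:=t/(2T)$, so that
\begin{equation}\label{eq:chain}
 L_t(x)=\sum_{j=0}^{2T-1}L_\tau(x+j\tau).
\end{equation}
Split the closed set $F:=\{x\ge0\colon L_t(x)\le T\}$ into the set $F_1$ where
all the terms in \eqref{eq:chain} are at most $1$, and $F_2:=F\setminus F_1$. By
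\eqref{eq:T1} with $\tau$ in place of $t$, we have $\int_{F_1}|L_t'|\le2TC_0$.

If $x\in F_2$, then one term in \eqref{eq:chain} exceeds $1$ and another is at
most $1/2$. So, $\int_x^{x+t}|L_\tau'|\,\ii{L_\tau\le1}\ge1/2$. By
\eqref{eq:T1}, a subset of $F_2$ with mutual distances greater than $t$ has at
most $2C_0$ points. Taking a maximal such subset, we cover $F_2$ by at most
$4C_0$ closed intervals of length $t$.

Let $I$ be one of these intervals, and let $a$ and $b$ be the smallest and the
largest points of $I\cap F$. Since $b\le a+t$,
\[
 \int_{I\cap F}|L_t'|\le\int_a^b\psi+\int_{a+t}^{b+t}\psi
 \le L_t(a)+L_t(b)\le2T.
\]
Altogether, $\int_F|L_t'|\le10\,C_0T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Suppose first that \eqref{eq:cond} fails. If $V_2(K)=\infty$, then
$V_n(K)=\infty$ for all $n\ge2$, by Remark~\ref{rem:mono}. Otherwise,
$\sup_{u\ge0}K(u+a)/K(u)=1$ for all $a>0$. For any $M>0$ and $u\ge0$,
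\[
 \frac{K(u+M+a)}{K(u+M)}\ge\frac{K(u+M+a)}{K(u)}.
\]
Hence $\limsup_{u\to\infty}K(u+a)/K(u)=1$ for all $a>0$. So, for any data, there
are arbitrarily large $z$ at which the ratios of the weights $K(z-x_i)$ are
arbitrarily close to $1$. This gives the conclusion of Lemma~\ref{lem:far}(ii)
and, as $K$ is even, its reflection. The proof of Theorem~\ref{th:lower}(i) then
shows that $V_n(K)\ge v_n$.

Suppose now that \eqref{eq:cond} holds, and let $T:=\lceil3\ln n\rceil$. By the
second condition in \eqref{eq:cond}, there is a constant $C_1$ such that $L_t>T$
on $[0,\infty)$ whenever $t>C_1T$. Apply Lemma~\ref{lem:two} on the set
$\{L_t\le T\}$ and on the sets $\{l<L_t\le l+1\}$ for integers $l\ge T$. For
every $\alpha>0$, we get
\begin{equation}\label{eq:alpha}
\begin{aligned}
 \int_0^\infty\min(\alpha,ne^{-L_t})\,|L_t'|
 &\le C\alpha T\,\ii{t\le C_1T}+Cn\sum_{l\ge T}(l+1)e^{-l}\\
 &\le C\alpha T\,\ii{t\le C_1T}+C/n.
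\end{aligned}
\end{equation}

Adding and subtracting $\psi(x)$ in \eqref{eq:der}, for $x>0$ we have
\begin{equation}\label{eq:two sums}
 -f'(x)\le\sum_{i\le m}w_i(x)\,|L_{-x_i}'(x)|
 +\sum_{j>m\colon x_j<x}(1-f(x))\,w_j(x)\,|L_{x_j}'(x-x_j)|.
\end{equation}
In the first sum, $w_1\le\cdots\le w_m$. Hence $w_i\le1/(m+1-i)$, and also
$w_i\le w_i/w_m=e^{-L_{-x_i}}$. By \eqref{eq:alpha}, the integral of the first
sum is at most $CT\ln n$.

In the second sum,
\[
 1-f(x)\le\frac{nK(x)}{K(x-x_j)}=ne^{-L_{x_j}(x-x_j)}
 \qquad\text{and}\qquad w_j(x)\le\alpha_j:=\sup_{z\ge x_j}w_j(z).
\]
If $x_j\le x_k\le x_j+1$ and $z\ge x_j$, then
$K(z-x_k)\ge K(z-x_j)K(1)/K(0)$. So, $\alpha_j\le C/l$ if $x_j$ is the $l$th
from the right among the data points in an interval $[p,p+1)$, with ties ordered
by index. The $\alpha_j$'s in each such interval thus add up to at most
$C\ln n$, and those with $0\le x_j\le C_1T$ add up to at most $CT\ln n$. By
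\eqref{eq:alpha}, the integral of the second sum in \eqref{eq:two sums} is at
most $CT^2\ln n$. Therefore $\N([0,\infty))\le C\ln^3n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:light}(i)]
The function $\psi$ is nondecreasing on $(u_0,\infty)$. Increasing $u_0$ if
necessary, we may assume that $\psi\ge c$ there. For $x>0$, a term of
\eqref{eq:der} can be positive only if $0<x-x_j<u_0$, and then it is at most
$Cw_iw_j$. Hence $-f'\le C$ on $(0,\infty)$ and, more precisely,
\[
 -f'\le C\,\frac{\ell/A}{(1+B/A)^2},\qquad\text{where}\quad
 \ell(x):=\#\{j>m\colon0<x-x_j<u_0\}.
\]
For $x\ge u_0$, let
\[
 b(x):=\sum_{j>m}\ii{x\ge x_j}\,\frac{K\big((x-x_j)\vee u_0\big)}{A(x)}
 \le\frac{B(x)}{A(x)}.
\]
Each summand is nondecreasing in $x$. For $x\le x_j+u_0$ this holds because $A$
is nonincreasing, and for $x\ge x_j+u_0$ it follows from the log concavity.
Moreover, $(1/A)'\ge c/A$ on $(u_0,\infty)$, so that $b'\ge c\,\ell/A$. Thus
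\[
 \N\big([0,\infty)\big)\le Cu_0+C\int_{u_0}^\infty\frac{b'}{(1+b)^2}\le C.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:light}(ii)]
\emph{Step 1: properties of $r$.}
The function $\varphi:=\psi-\la=-r'/r$ is bounded on $\R$. On $(u_0,\infty)$ it
is nonincreasing, with limit $0$. So, $r$ is nonincreasing on $[u_0,\infty)$.
Also, $r$ is nondecreasing on $(-\infty,0]$, and $r(-u)\le r(u)$ for $u\ge0$.
Let
\[
 \bar r(u):=r(u\vee u_0)\quad(u\ge0),\qquad
 W(T):=T\Big/\int_0^T\bar r\quad(T>0).
\]
Then $\bar r$ is nonincreasing and $\bar r\asymp r$ on $[0,\infty)$. The function
$W$ is nondecreasing, $W\ge c$, and $W(T)/T$ is nonincreasing. Hence
$W(aT)\asymp W(T)$ for each fixed $a>0$. The ratio on the right-hand side of
\eqref{eq:order} is $\asymp W(\ln n)$.

We need two inequalities. The first is
\begin{equation}\label{eq:Phi}
 \Phi(T):=\int_{u_0}^T\varphi\le CW(T)\qquad\text{for }T\ge u_0+1.
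\end{equation}
Indeed, as $\varphi$ is nonnegative and nonincreasing on $(u_0,\infty)$, we have
$r(u)\le r(u_0)e^{-\Phi(T)(u-u_0)/T}$ on $[u_0,T]$. So,
$\Phi(T)\int_0^T\bar r\le C\,\Phi(T)\int_{u_0}^Tr\le CT$. The second inequality
is
\begin{equation}\label{eq:conv}
 \int_{-\infty}^u(r'(v))_+\,\bar r(u-v)\,dv\le Cr(u)
 \qquad\text{for all }u\in\R.
\end{equation}
For $u\le0$, the integral is at most $\bar r(0)r(u)$. For $u>0$, it is at most
$\bar r((u-u_0)_+)\int_{-\infty}^{u_0}(r')_+$, which is at most $Cr(u)$ because
$r'/r$ is bounded.

\emph{Step 2: the decrease on $[2T,\infty)$.}
Let $T:=\max(u_0+1,\,2\la^{-1}\ln n)$, so that $T\asymp\ln n$. For $x\ge2T$, the
terms of \eqref{eq:der} with $x_j-x_i\le T$ add up to at most
$\varphi(x-T)-\varphi(x+T)$. The integral of this nonnegative difference over
$[2T,\infty)$ is at most $\int_T^{3T}\varphi\le CW(T)$, by \eqref{eq:Phi}.

If $x_j-x_i>T$, then the corresponding term is at most $(Q'(x))_+$, where
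\[
 Q(x):=\frac{K(x-x_i)}{K(x-x_j)}
 =e^{-\la(x_j-x_i)}\frac{r(x-x_i)}{r(x-x_j)}\le\frac C{n^2}
 \qquad\text{for }x\ge x_j.
\]
We have $|Q'|\le CQ$, and $Q$ is nondecreasing on $[x_j+u_0,\infty)$. So,
$\int_{x_j}^\infty(Q')_+\le C/n^2$. There are fewer than $n^2$ such terms, and
hence $\N([2T,\infty))\le CW(T)$.

\emph{Step 3: the decrease on $[0,2T]$.}
Since $|f'|\le C$, we have $\N([0,u_0])\le C$. On $[u_0,2T]$, the total decrease
of $f$ exceeds its total increase by at most $1$. We bound the increase by an
energy estimate of the kind used to bound capacities in potential theory. Let
\[
 \tilde A(x):=\sum_{i\le m}e^{\la x_i}r(x-x_i),\qquad
 \tilde B(x):=\sum_{j>m}e^{\la x_j}r(x-x_j),
\]
so that $H:=B/A=\tilde B/\tilde A$ and $f=H/(1+H)$. Put
$g:=(\tilde B')_+/\tilde A$. On $(u_0,\infty)$ we have
$0\le-\tilde A'/\tilde A\le\varphi$, and hence
\begin{equation}\label{eq:incr}
 f'=\frac{H'}{(1+H)^2}\le\frac{g+H\varphi}{(1+H)^2}\le\frac g{(1+H)^2}+\varphi.
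\end{equation}
As $\tilde A$ is nonincreasing on $[u_0,\infty)$, inequality \eqref{eq:conv}
implies that, for $x\ge u_0$,
\begin{equation}\label{eq:potential}
 \int_{u_0}^xg(z)\,\bar r(x-z)\,dz
 \le\frac1{\tilde A(x)}\int_{-\infty}^x(\tilde B'(z))_+\,\bar r(x-z)\,dz
 \le CH(x).
\end{equation}

For $s>0$, let $\nu_s$ be the measure on $[u_0,2T]$ with density
$g\,\ii{H\le s}$, and let $M_s$ be its total mass. Integrating
\eqref{eq:potential} with respect to $\nu_s$, we get
\[
 \iint\bar r(|x-z|)\,\nu_s(dx)\,\nu_s(dz)\le CsM_s.
\]
On the other hand, for $u\in(0,2T]$, the interval $[0,2T]$ can be cut into at
most $4T/u$ pieces of length at most $u$. By the Cauchy--Schwarz inequality,
\[
 (\nu_s\otimes\nu_s)\{(x,z)\colon|x-z|\le u\}\ge M_s^2\,u/(4T).
\]
Since $\bar r$ is nonincreasing, integration over its level sets shows that the
double integral above is at least $M_s^2\int_0^{2T}\bar r/(4T)$. Thus
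$M_s\le CsW(T)$, and
\[
 \int_{u_0}^{2T}\frac g{(1+H)^2}=\int_0^\infty\frac{2M_s\,ds}{(1+s)^3}\le CW(T).
\]
Together with \eqref{eq:incr}, \eqref{eq:Phi}, and Step~2, this proves
\eqref{eq:order}. In particular, $V_n(K)$ is bounded if
$\lim_{u\to\infty}r(u)>0$.

\emph{Step 4: the lower bounds.}
Given $0<t_1<\dots<t_J$, let $m:=\lceil K(0)/K(t_J)\rceil$. Take $m$ copies of
the data point $(0,0)$ and, for each $j$, take
$n_j:=\lceil mK(t_j)/K(0)\rceil$ copies of $(t_j,1)$. Then $n_j\le m$ and
$n_j\le2mK(t_j)/K(0)$. For these data, $f(t_j)\ge1/2$ for all $j$, whereas for
all real $z$
\begin{equation}\label{eq:trough}
 f(z)\le\frac{B(z)}{A(z)}
 \le\frac2{K(0)}\sum_{j=1}^J\frac{r(t_j)\,r(z-t_j)}{r(z)}.
\end{equation}
If the $t_j$'s alternate with $J$ points $z_l$ at which $f\le1/4$, then
$\TV(f)\ge J/4$.

Suppose that $r(u)\to0$ as $u\to\infty$, and let $\vp:=K(0)/16$. Since
$\varphi\to0$, we also have $r(z-t)/r(z)\to1$ as $z\to\infty$, for each $t$. So,
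for any $J$, we can successively choose $t_1<z_1<t_2<\dots<t_J<z_J$ so large
that
\[
 r(t_j)\le\vp2^{-j},\qquad r(z_l-t_j)\le2r(z_l)\ \ (j\le l),\qquad
 \frac{r(t_j)\,r(z_l-t_j)}{r(z_l)}\le\vp2^{-j}\ \ (j>l).
\]
Then $f(z_l)\le1/4$ for all $l$, by \eqref{eq:trough}. Hence
$\sup_nV_n(K)=\infty$.

Finally, suppose that $\inf_{u\ge0}r(2u)/r(u)>0$. For any $T\ge1$ and
$\Delta>0$, let
\[
 J:=\lfloor T/(2\Delta)\rfloor,\qquad t_j:=T+2j\Delta,\qquad z_j:=t_j-\Delta
 \qquad(1\le j\le J).
\]
All these points lie in $[T,2T]$, so that $r(t_j)\le Cr(z_l)$. For a fixed $l$,
the distances $|z_l-t_j|$ are positive multiples of $\Delta$ not exceeding $T$,
and each occurs at most twice. By \eqref{eq:trough},
\[
 f(z_l)\le C\sum_{1\le k\le T/\Delta}\bar r(k\Delta)
 \le\frac{C_2}\Delta\int_0^T\bar r
\]
for some constant $C_2$. Take $\Delta:=4C_2\int_0^T\bar r$. Then $f(z_l)\le1/4$
and $J=\lfloor W(T)/(8C_2)\rfloor\le CT$.

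Since $\psi$ is bounded, $m\le e^{CT}$. The number of data points is thus at
most $m(J+1)\le e^{C_3T}$, for some constant $C_3$. For $n\ge e^{C_3}$, choose
$T:=(\ln n)/C_3$. By Remark~\ref{rem:mono}, which also covers the case $J=0$,
\[
 V_n(K)\ge\max(1,J/4)\ge c\,W(\ln n).
\]
For the finitely many smaller $n$, the bound $V_n(K)\ge1$ suffices.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bardaro}
C.~Bardaro, P.~L. Butzer, R.~L. Stens, and G.~Vinti, \emph{Convergence in
variation and rates of approximation for Bernstein-type polynomials and singular
convolution integrals}, Analysis (Munich) \textbf{23} (2003), 299--340.

\bibitem{barzilai}
D.~Barzilai, G.~Kornowski, and O.~Shamir, \emph{Beyond benign overfitting in
Nadaraya--Watson interpolators}, arXiv:2502.07480 (2025).

\bibitem{dawid}
A.~P. Dawid, \emph{Posterior expectations for large observations}, Biometrika
\textbf{60} (1973), 664--667.

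\bibitem{ferguson}
T.~S. Ferguson, \emph{Who solved the secretary problem?}, Statist. Sci.
\textbf{4} (1989), 282--289.

\bibitem{foss}
S.~Foss, D.~Korshunov, and S.~Zachary, \emph{An introduction to heavy-tailed and
subexponential distributions}, 2nd ed., Springer, New York, 2013.

\bibitem{gal}
S.~G. Gal, \emph{Global smoothness and shape preserving interpolation by
classical operators}, Birkh\"auser, Boston, 2005.

\bibitem{gordon}
W.~J. Gordon and J.~A. Wixom, \emph{Shepard's method of ``metric interpolation''
to bivariate and multivariate interpolation}, Math. Comp. \textbf{32} (1978),
253--264.

\bibitem{karlin}
S.~Karlin, \emph{Total positivity}, Vol.~I, Stanford University Press, Stanford,
1968.

\bibitem{mammen}
E.~Mammen, \emph{Estimating a smooth monotone regression function}, Ann.
Statist. \textbf{19} (1991), 724--740.

\bibitem{mukerjee}
H.~Mukerjee, \emph{Monotone nonparametric regression}, Ann. Statist.
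\textbf{16} (1988), 741--750.

\bibitem{nadaraya}
E.~A. Nadaraya, \emph{On estimating regression}, Theory Probab. Appl.
\textbf{9} (1964), 141--142.

\bibitem{ohagan}
A.~O'Hagan, \emph{On outlier rejection phenomena in Bayes inference}, J. Roy.
Statist. Soc. Ser. B \textbf{41} (1979), 358--367.

\bibitem{pinelis}
I.~Pinelis, \emph{Monotonicity preservation properties of kernel regression
estimators}, arXiv:2007.01757 (2020).

\bibitem{shepard}
D.~Shepard, \emph{A two-dimensional interpolation function for
irregularly-spaced data}, Proceedings of the 23rd ACM National Conference, 1968,
pp.~517--524.

\bibitem{watson}
G.~S. Watson, \emph{Smooth regression analysis}, Sankhy\=a Ser. A \textbf{26}
(1964), 359--372.

\end{thebibliography}

\end{document}
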